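\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{Sharp Regret for Structure-aware Online Learning\\ of Threshold Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement Learning (RL) algorithms that exploit the threshold structure of
optimal admission policies are cheap to run, but their guarantees are either
asymptotic or deteriorate with the size of the problem. In this paper, we
study average reward admission control with several servers, several customer
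classes, convex holding costs, and unknown arrival and service probabilities.
We prove a stability property of the optimality equation that holds at every
state with constants free of the buffer size. It yields an online algorithm
with linear storage and constant amortized work per step. When service
opportunities are observed, the algorithm is exactly optimal after an almost
surely finite time and its total regret is finite. Its regret in $n$ steps is
$O(\sqrt{n\log n})$, with a leading constant that depends on no parameter of
the model. A matching lower bound shows that this order, including the
logarithm, is the best possible uniformly over initial states. When only
departures are observed, the regret is bounded if the optimal average reward
is positive and is $O(\log n)$ otherwise, which is again sharp.
\end{abstract}

\section{Introduction}
Many control problems in queues are Markov Decision Processes (MDPs)
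\cite{puterman} with an optimal policy of threshold type: a customer is
admitted only when the queue is short enough. Dynamic Programming (DP) finds
the thresholds if the arrival and service statistics are given. Otherwise they
must be learned while the system runs. General RL methods can do this, but
their regret bounds grow with the number of states and with the diameter of
the MDP \cite{ucrl}, and the diameter of a queue can be exponential in the
buffer size \cite{weber}.

Roy, Borkar, Karandikar and Chaporkar \cite{sal} proposed to use the threshold
structure during learning. Their Structure-Aware Learning (SAL) algorithm is a
two-timescale gradient scheme with linear storage and constant work per step.
Its main theorem \cite[Theorem~2]{sal} asserts almost sure (a.s.) convergence
to optimality. The journal version \cite{salmut} restores a missing term in
the gradient and extends the scheme, under the name SALMUT, to several classes
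and servers. Neither paper bounds the time needed to find an optimal policy or
the reward lost in the meantime.

In this paper, we answer both questions with a new algorithm, Midpoint SAL
(M-SAL), for a model that contains those of \cite{sal,salmut}. Let $N$ be the
buffer size and $m$ the number of classes. Suppose first that service
opportunities are observed, as they are in \cite{sal}. We prove the following.
\begin{itemize}
\item From an a.s.\ finite time on, the policy in use is exactly optimal in
every state. This time has an explicit tail bound.
\item The total regret over an infinite horizon is
$O(\Delta^{-1}\log(e/\Delta))$, where $\Delta$ is the smallest nonzero gap in
the optimality equation.
\item The regret in $n$ steps is $O(\sqrt{n\log n})$ from every initial state,
and no algorithm has a better order.
\end{itemize}
The constants are absolute, apart from an additive term that does not grow
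with $n$, $N$ or $m$. We also treat the case where service is seen only
through departures, so that exploration is needed.

The difficulty is that the optimal admission prices, i.e., the differences of
the value function, cannot be estimated uniformly in $N$. Near critical load,
an arbitrarily small change of the arrival probability can move them by a
constant. We show that monotonicity confines each price to an interval on
which a certain convex function is nearly flat. The interval may be long, but
its midpoint is a nearly optimal price wherever the true price lies in it. No
mixing time enters the argument.

The closest earlier result is that of Weber, Bu\v{s}i\'c and Zhu
\cite{weber}. For the multi-class, multi-server queue with a known service
rate, their algorithm UCRL-AC has regret $O(N\log n+\sqrt{mn\log n})$. Our
theorem covers their model, removes both $N$ and $m$ from this bound, and
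shows that the regret is bounded on each instance. For the single-class
$M/M/1$ queue with unknown rates, Cohen, Subramanian and Zhang \cite{cohen}
obtain bounded regret when all optimal thresholds are positive and
$O(\log^{1+\epsilon}n)$ otherwise, with instance-dependent constants. Adler,
Moharrami and Subramanian \cite{adler} find a similar dichotomy for a loss
system and conjecture a logarithmic lower bound. Those two papers work in
continuous time. In our slotted model, one algorithm attains $O(1)$ and
$O(\log n)$ in the two cases for any number of classes and servers, and we
prove the logarithmic lower bound. Birth-death structure is also used in
\cite{anselmi} for speed scaling with impatient jobs, and in \cite{chen} for
pricing under a known stability margin. Both weight estimation errors by a
stationary distribution, whereas our estimate holds state by state at any
load.

Several ingredients are borrowed. Doubling epochs and optimism come from
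\cite{ucrl}, and the expression of regret as a sum of gaps from
\cite{burnetas}. The idea of leaving the certainty-equivalent price near gaps
of the reward distribution appears in \cite{besbes} for finite-horizon
allocation. To our knowledge, the stability theorem and the resulting regret
bounds are new.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:struc} gives
the structural results. Section~\ref{sec:algo} presents the algorithm and the
main theorem, and Section~\ref{sec:comp} accounts for its cost. Lower bounds
follow in Section~\ref{sec:lower}, open questions in Section~\ref{sec:ext} and
conclusions in Section~\ref{sec:concl}. Longer proofs are in the appendices.

\section{System Model \& Problem Formulation}\label{sec:model}
Let $X_t\in\mathcal S=\{0,1,\dots,N\}$ be the queue length at the start of
slot $t=1,2,\dots$. Each slot contains at most one event, drawn independently
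of the past. With probability $\lambda_z>0$, a customer of class
$z\in\{1,\dots,m\}$ arrives. With probability $q>0$, there is a service
opportunity, called a \emph{tick}. A tick in state $i$ removes a customer with
probability $s(i)$, so the departure probability is $\mu(i)=qs(i)$. An arrival
in state $i<N$ is either rejected (action $A_1$) or admitted (action $A_2$)
for a reward $r(i,z)$. Arrivals in state $N$ are rejected. A slot that starts
in state $i$ incurs a holding cost $c(i)$.

\begin{assumption}\label{ass}
(a) $s$ is non-decreasing and concave, with $s(0)=0$ and $s(N)=1$.
(b) $c$ is non-decreasing and convex, with $c(0)=0$ and $c(N)\le1$.
(c) $r(i,z)\in[0,1]$ is non-increasing in $i$, and $r(i,z)=r(0,z)$ whenever
$s(i)<1$.
\end{assumption}

A queue with $k$ servers has $s(i)=\min\{i,k\}/k$. Part (c) lets each class
bear its own waiting cost once all servers are busy.

The learner knows $s$, $c$ and $r$, but not $q$ or the $\lambda_z$. It sees
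the state and the class of every arrival. Service is \emph{visible} if it also
sees every tick, and \emph{hidden} if it sees only departures. We put
\[
K=\begin{cases}1,&\text{visible service},\\ 1/s(1),&\text{hidden service},
\end{cases}
\qquad\qquad D=1+\frac{c(N)}{q}.
\]
Thus $K$ is at most the number of servers, $D\le 2/q$, and $D=1$ if $c=0$.

The model of \cite{sal}, in the form used in its Appendix~A, has one server,
one class, $q=1-\lambda_1$ and $c=0$. Service is visible there, because a slot
without an arrival is a tick. Holding costs and several classes are added in
the experiments of \cite{sal} and in \cite{salmut}. Uniformizing the model of
\cite{weber} gives $c=0$ and visible service, because a controller that knows
the service rate can generate the ticks of idle servers itself. Negative net
rewards in that model may be replaced by $0$, since neither an optimal policy
nor our algorithm admits such customers.

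For $i<N$, let $\Phi_i(x)=\sum_z\lambda_z(r(i,z)-x)^+$, and let $\Phi_N=0$.
Define
\[
F_i(x,y)=\Phi_i(x)+\mu(i)y-c(i),\qquad H_i(x)=F_i(x,x).
\]
The function $F_i$ is non-increasing in $x$ and non-decreasing in $y$, and
$H_i$ is convex. In terms of the \emph{prices} $\delta(i)=V(i)-V(i+1)$, the DP
equation for the value function $V$ and the optimal average reward $\sigma$ is
\begin{equation}\label{eq:dp}
F_i(\delta(i),\delta(i-1))=\sigma,\qquad 0\le i\le N.
\end{equation}
We set $\delta(-1)=0$ and $\delta(N)=\infty$. These values do not affect
Equation~\eqref{eq:dp}.

A decision in state $i<N$ is \emph{wrong} if it admits a customer with
$r(i,z)<\delta(i)$ or rejects one with $r(i,z)>\delta(i)$. Its \emph{loss} is
$|r(i,z)-\delta(i)|$. Let $\ell_t$ be the loss in slot $t$, which is zero if no
wrong decision is made. The \emph{regret} is
\[
R(n)=\E\sum_{t=1}^n\ell_t .
\]
Let $U_t$ be the reward minus the holding cost in slot $t$. By
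Equation~\eqref{eq:dp}, $U_t+\ell_t+V(X_{t+1})-V(X_t)$ has conditional mean
$\sigma$ given the past. Hence, for every algorithm,
\begin{equation}\label{eq:identity}
R(n)=n\sigma-\E\sum_{t=1}^nU_t+V(X_1)-\E V(X_{n+1}).
\end{equation}
So a policy that makes no wrong decision is optimal. Moreover, $R(n)$ is the
total expected reward lost to learning if an optimal controller takes over
after slot $n$. Lemma~\ref{lem:struc} below shows that $V$ is non-increasing.
Therefore, from an empty queue, $R(n)$ is at least the customary regret
$n\sigma-\E\sum_tU_t$ used in \cite{weber}.

Finally, let $\Delta$ be the smallest positive number among $1$ and the gaps
$\lambda_z|r(i,z)-\delta(i)|$ with $i<N$. Zero gaps are allowed, so the optimal
policy need not be unique. Logarithms are natural, and $C$ denotes an absolute
constant that may change from line to line.

\section{Structure of Optimal Policy}\label{sec:struc}
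Lemma~\ref{lem:struc} and Theorem~\ref{thm:stab} below are algebraic. They
hold for all $\lambda_z\ge0$ and $q>0$, so they also apply to estimated
models.

\begin{lemma}\label{lem:struc}
(a) If $x\ge0$ and $0\le j\le l\le k\le N$, then
$H_l(x)\ge\min\{H_j(x),H_k(x)\}$.

(b) Equation~\eqref{eq:dp} has a unique solution $(\sigma,\delta)$, and
$0\le\delta(0)\le\dots\le\delta(N-1)$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:struc}. \end{proof}

Monotonicity of the prices and the following consequence are classical in
models of this kind \cite{miller,koole,feinberg}.

\begin{theorem}\label{thm:thr}
Some optimal policy chooses $A_2$ for each class exactly below a threshold
that depends on the class. Every loss is at most $D$.
\end{theorem}
\begin{proof}
The difference $r(i,z)-\delta(i)$ is non-increasing in $i$, which gives the
thresholds. The long-run admission rate is at most $q$, so $\sigma\le q$.
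Hence $0\le\delta(i)\le\delta(N-1)=(\sigma+c(N))/q\le D$.
\end{proof}

We now ask what an approximate solution of Equation~\eqref{eq:dp} reveals
about $\delta$. A price of $1$ or more rejects everyone, and it is convenient
to truncate prices at $2$.

\begin{definition}\label{def:sol}
Let $d:\{0,\dots,N-1\}\to[0,2]$ be non-decreasing, and set $d(-1)=0$ and
$d(N)=2$. We call $d$ an \emph{$\eta$-solution} if, for some level $g$ and all
$0\le i\le N$,
\begin{align*}
F_i(d(i),d(i-1))&\le g+\eta,\\
F_i(d(i),d(i-1))&\ge g-\eta\qquad\text{whenever } d(i-1)<2 .
\end{align*}
\end{definition}

Since $\Phi_i$ vanishes on $[1,\infty)$, the truncation
$\bar\delta=\min\{\delta,2\}$ is a $0$-solution. The \emph{oscillation} of a
function on an interval is its maximum minus its minimum there.

\begin{theorem}[Stability]\label{thm:stab}
Let $f$ be an $\eta_1$-solution, let $h$ be an $\eta_2$-solution, and put
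$\eta=\eta_1+\eta_2$. For every $i<N$, the oscillation of $H_i$ on the
interval between $f(i)$ and $h(i)$ is at most $2\eta$. Moreover,
$\mu(1)|f(0)-h(0)|\le4\eta$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:stab}. \end{proof}

Thus the errors in the $N+1$ equations do not accumulate when their effect is
measured through $H_i$.

\section{Structure-aware Online RL Algorithm}\label{sec:algo}
We first convert Theorem~\ref{thm:stab} into a rule for choosing prices from
inexact estimates. We then specify the estimates and the update times.

\subsection{Price Based RL Framework}
Posting the price $\theta$ in state $i$ means choosing $A_2$ exactly when
$r(i,z)>\theta$. Let $a_i(x)=\sum_z\lambda_z\ind\{r(i,z)>x\}$, with $a_N=0$.
The right derivative of $H_i$ is $H_i'=\mu(i)-a_i$. The expected loss of the
price $\theta$ in one slot is
\begin{equation}\label{eq:G}
\begin{split}
G_i(\theta)&=\Phi_i(\delta(i))
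 -\sum_z\lambda_z\ind\{r(i,z)>\theta\}\,(r(i,z)-\delta(i))\\
&=H_i(\delta(i))-H_i(\theta)-H_i'(\theta)\,(\delta(i)-\theta).
\end{split}
\end{equation}

Let $\hat\lambda_z\ge0$ and $\hat q>0$ be estimates, and mark with a hat every
quantity computed from them. For $\varepsilon>0$, call the estimates
\emph{$\varepsilon$-accurate} if
\begin{equation}\label{eq:acc}
q\le\hat q\le q+\varepsilon\qquad\text{and}\qquad
|\hat\Phi_i(x)-\Phi_i(x)|\le\varepsilon\quad\text{for all $i$ and all }x\ge0.
\end{equation}
Let $d$ be an $\varepsilon$-solution of the estimated model. For $i<N$, let
$I_i$ be the largest interval in $[0,2]$ that contains $d(i)$ and on which
\begin{equation}\label{eq:interval}
|\hat H_i(x)-\hat H_i(d(i))|\le8\varepsilon .
\end{equation}
The \emph{midpoint price} of state $i$ is the midpoint of $I_i$. With hidden
service, an empty queue reveals nothing about $q$. For that case we define the
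\emph{optimistic price}
\begin{equation}\label{eq:opt}
\theta_0=\bigl(d(0)-16\varepsilon/\hat\mu(1)\bigr)^+ .
\end{equation}

\begin{proposition}\label{prop:mid}
Suppose that the estimates are $\varepsilon$-accurate.

(a) In every state $i<N$, the midpoint price $\theta$ satisfies
$G_i(\theta)\le44\varepsilon$.

(b) In state $0$, the price $\theta_0$ makes no wrong rejection, and each of
its admissions loses at most $32D\varepsilon/\mu(1)$.
\end{proposition}
\begin{proof}
We have $|\hat F_i-F_i|\le3\varepsilon$ on $[0,2]^2$. So $\bar\delta$ is a
$3\varepsilon$-solution of the estimated model. Apply Theorem~\ref{thm:stab}
in that model to $d$ and $\bar\delta$, with $\eta=4\varepsilon$. It gives
$\bar\delta(i)\in I_i$ for every $i$, and $|d(0)-\bar\delta(0)|\le w$, where
$w=16\varepsilon/\hat\mu(1)$.

(a) If $\delta(i)\ge2$, then $I_i$ contains $2$, so $\theta\ge1$. All
customers are rejected and there is no loss. Otherwise
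$\delta(i)\in I_i=[\theta-b,\theta+b]$, say. The oscillation of $H_i$ on $I_i$
is at most $16\varepsilon+6\varepsilon=22\varepsilon$. By convexity,
$\pm bH_i'(\theta)\le H_i(\theta\pm b)-H_i(\theta)\le22\varepsilon$. Now
Equation~\eqref{eq:G} gives $G_i(\theta)\le44\varepsilon$.

(b) We have $\bar\delta(0)-2w\le\theta_0\le\delta(0)$, so no rejection is
wrong. If $\delta(0)\le2$, an admission loses at most $2w$. If $\delta(0)>2$,
an admission requires $2-2w\le\theta_0<1$, so its loss is at most $D\le2wD$.
Finally, $2w\le32\varepsilon/\mu(1)$ because $\hat q\ge q$.
\end{proof}

\subsection{Online RL Algorithm}
With visible service, every slot is called \emph{informative}, and $Y_t$ is
the indicator of a tick in slot $t$. With hidden service, slot $t$ is
informative if $X_t>0$, and then $Y_t=\ind\{\text{departure in slot }t\}/s(X_t)$.
In both cases $Y_t$ has conditional mean $q$. Among the first $t$ slots, let
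$B_t$ be the number of informative ones and $S_t$ the sum of their $Y$-values.
For $t\ge2$, define
\begin{equation}\label{eq:est}
\begin{gathered}
\varepsilon_t=8\sqrt{\frac{K\log t}{\max\{B_t,1\}}},\qquad
\hat q=\min\Bigl\{1,\ \frac{S_t}{\max\{B_t,1\}}+\frac{\varepsilon_t}{2}\Bigr\},\\
\hat\lambda_z=\frac1t\,\#\{\text{class-$z$ arrivals in slots }1,\dots,t\}.
\end{gathered}
\end{equation}
Algorithm~\ref{algo} recomputes its prices whenever $t$ or $B_t$ doubles. It
needs neither the horizon nor the values of $\Delta$ and $D$.

\begin{algorithm}[ht]
\caption{M-SAL algorithm}\label{algo}
\begin{algorithmic}[1]
\State Set all counters to $0$, and $\theta(i)\gets1$ for all $i<N$.
\For{$t=1,2,\dots$}
\State If class $z$ arrives, choose $A_2$ when $X_t<N$ and
$r(X_t,z)>\theta(X_t)$, and $A_1$ otherwise.
\State Update the arrival counts, $B_t$ and $S_t$.
\If{$t\ge2$, and $t$ or $B_t$ has just reached a power of two}
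\State Compute the estimates \eqref{eq:est} and an $\varepsilon_t$-solution $d$
of the estimated model.
\State Set each $\theta(i)$ to the midpoint of $I_i$, using
\eqref{eq:interval} with $\varepsilon=\varepsilon_t$.
\State If service is hidden, replace $\theta(0)$ by the price \eqref{eq:opt}.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\tau$ be the last slot in which the posted prices prescribe a wrong
decision for some state and class, whether or not that state is visited. We
set $\tau=0$ if there is no such slot and $\tau=\infty$ if there are infinitely
many. The following is our main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, M-SAL has the following properties for every
initial state and all $n\ge2$.

(a) If service is visible, then
\[
R(n)\le C\min\Bigl\{\sqrt{n\log n},\ \frac1\Delta\log\frac e\Delta\Bigr\}+CD .
\]
Moreover, $\Pr(\tau\ge t)\le Ct^{-2}$ for all
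$t\ge C\Delta^{-2}\log(e/\Delta)$. In particular, $\tau<\infty$ a.s.

(b) If service is hidden, then
\[
R(n)\le\min\Bigl\{CD\sqrt{Kn\log n},\ \frac{C'}{\Delta}\log n\Bigr\},
\]
where $C'$ depends only on $K$ and $q$. If also $\sigma>0$, then
$R(n)\le C'\Delta^{-1}\log(e/\Delta)$ and $\tau<\infty$ a.s.
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

\begin{remark}
Suppose that rewards do not depend on the state, as in \cite{sal,salmut}. Then
M-SAL can be made to use only ordered threshold policies, by posting
$\theta'(i)=\max_{j\le i}\theta(j)$. If $\theta'(i)\le\delta(i)$, every wrong
decision of $\theta'(i)$ is also made by $\theta(i)$. If
$\theta'(i)=\theta(j)>\delta(i)\ge\delta(j)$, then $\theta(j)$ is a midpoint
price and $G_i(\theta(j))\le G_j(\theta(j))$. So the bounds of
Proposition~\ref{prop:mid}, and with them Theorem~\ref{thm:main}, remain valid.
\end{remark}

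\begin{remark}
M-SAL estimates the model and replaces the gradient recursion of SAL.
Theorem~\ref{thm:main} makes no claim about that recursion.
\end{remark}

\section{Computational and Storage Complexity}\label{sec:comp}
Table~\ref{tab} compares the algorithms. We count arithmetic operations, and we
count stored numbers apart from the known functions $r$, $s$ and $c$.

\begin{table}[ht]
\centering
\caption{Complexity and regret with visible service and bounded $D$.}\label{tab}
\medskip
\small
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Algorithm}&\textbf{Storage}&\textbf{Work per slot}&\textbf{Regret}\\
\hline
SAL, SALMUT \cite{sal,salmut} ($m$ fixed)&$O(N)$&$O(1)$&no rate given\\ \hline
UCRL-AC \cite{weber}&$O(Nm)$&$O(1)$ amortized&$O(N\log n+\sqrt{mn\log n})$\\ \hline
M-SAL&$O(N+m)$&$O(1)$ amortized&$O(\sqrt{n\log n})$\\ \hline
\end{tabular}
\end{table}

Between updates, a slot takes $O(1)$ operations. At an update in slot $t$, we
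find $\hat\sigma\in[0,1]$ by bisection, using the backward recursion
\eqref{eq:back} of Appendix~\ref{app:struc}. One pass of the recursion takes
$O(Nm)$ operations. Since $\sum_z\hat\lambda_z\le1$ and $\hat\mu(1)\ge1/(Nt)$,
its output $\hat\delta_g$ is $(2Nt)^N$-Lipschitz in the trial value $g$. Hence
$O(N\log(Nt))$ halvings give a value $g\ge\hat\sigma$ with
$0\le\hat\delta_g-\hat\delta\le\varepsilon_t$. The running maximum of
$\hat\delta_g$ obeys the same bounds, because $\hat\delta$ is non-decreasing.
Truncating it at $2$ gives an $\varepsilon_t$-solution.

Each $\hat H_i$ is piecewise linear with at most $m+1$ pieces, so $I_i$ is
found by sorting and scanning the rewards. There are $O(\log n)$ updates in $n$
slots. The total work is therefore $O(n+N^2m\log^2(Nmn))$, which is $O(1)$ per
slot as $n\to\infty$.

\section{Lower Bounds}\label{sec:lower}
The worst-case order in Theorem~\ref{thm:main} is attained already in the
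model of \cite{sal} with a linear holding cost.

\begin{theorem}\label{thm:low1}
For every $n\ge2$, there are a buffer size, a linear holding cost and an
initial state with the following property. Consider one server and one class,
with $r=1$ and $q=1-\lambda_1$. Every algorithm has
$R(n)\ge\frac1{180}\sqrt{n\log n}$ for one of two values of $\lambda_1$. For
both values, $D\le2$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:low1}. \end{proof}

With hidden service and $\sigma=0$, logarithmic growth cannot be avoided.

\begin{theorem}\label{thm:low2}
Let service be hidden, with $N=m=1$, $r=1$, $\lambda_1=1/4$, $c(1)=1/3$ and
$X_1=0$. Suppose that an algorithm has $R(n)=O(n^\nu)$ when $q=1/2$, for some
$\nu\in(0,1)$. Then it has $R(n)\ge\frac{1-\nu}{12}\log n-O(1)$ when $q=1/4$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:low2}. \end{proof}

\section{Possible Extensions}\label{sec:ext}
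Theorem~\ref{thm:low1} concerns $R(n)$ and starts from a long queue. We do not
know whether the factor $\sqrt{\log n}$ is needed for the weaker quantity
$n\sigma-\E\sum_tU_t$ from an empty queue. With hidden service, we have not
determined the best dependence on $K$ and $D$. Theorem~\ref{thm:stab} applies to
any monotone approximate solution, however it was computed. It could therefore
be combined with a stochastic approximation scheme that keeps its iterates
monotone. This may give constant work in every slot, in place of constant
amortized work.

\section{Conclusions}\label{sec:concl}
We have shown that the monotonicity behind threshold policies also makes the
optimality equation stable, at every state and for every buffer size. With
visible service, this strengthens asymptotic convergence to exact optimality
after a finite time, finite total regret, and the sharp worst-case regret
$\Theta(\sqrt{n\log n})$. With hidden service, the regret is bounded unless
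rejecting every customer is optimal, and in that case logarithmic growth is
achievable and in general necessary.

\appendix
\section{Proof of Lemma~\ref{lem:struc}}\label{app:struc}
(a) Let $k_0$ be the first state with $s(k_0)=1$. We have
\[
H_{l+1}(x)-H_l(x)=[\Phi_{l+1}(x)-\Phi_l(x)]+(\mu(l+1)-\mu(l))x-(c(l+1)-c(l)).
\]
The term in square brackets is zero for $l<k_0-1$ and is never positive. Hence
these increments are non-increasing over $l<k_0$, and they are non-positive
for $l\ge k_0$. So no positive increment follows a negative one. If
$H_l(x)<H_j(x)$, some increment before $l$ is negative, and therefore
$H_l(x)\ge H_k(x)$.

(b) For real $g$, define $\delta_g$ by
\begin{equation}\label{eq:back}
\delta_g(l-1)=\frac{g+c(l)-\Phi_l(\delta_g(l))}{\mu(l)},\qquad l=N,\dots,1,
\end{equation}
where $\Phi_N=0$. Each $\delta_g(l)$ is continuous and increasing in $g$.
Equation~\eqref{eq:dp} says that $\delta=\delta_\sigma$ and that $\sigma$ is a
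zero of $g\mapsto\Phi_0(\delta_g(0))-g$. This function is continuous and
strictly decreasing. It is non-negative at $0$ and tends to $-\infty$, so it
has exactly one zero.

Suppose that some price is negative. Let $j$ and $k$ be the first and last
states with a negative price. Equation~\eqref{eq:dp} at $j$ and at $k+1$ gives
\[
\sigma+c(j)\ge\Phi_j(0)\ge\Phi_{k+1}(0)>\sigma+c(k+1),
\]
which is impossible because $c$ is non-decreasing.

Suppose next that $\delta(i)>x>\delta(i+1)$ for some $i$ and $x$. Then $x>0$.
Let $j\le i$ be the first index with $\delta(j)>x$. Let $k\le N$ be the first
index after $i+1$ with $\delta(k)>x$. For $l\in\{j,k\}$ we have
$\delta(l-1)\le x<\delta(l)$, so $H_l(x)\ge F_l(\delta(l),\delta(l-1))=\sigma$.
However, $H_{i+1}(x)<F_{i+1}(\delta(i+1),\delta(i))=\sigma$. This contradicts
part (a). \qed

\section{Proof of Theorem~\ref{thm:stab}}\label{app:stab}
We use the following fact. For $x<y$, the ratio
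\begin{equation}\label{eq:slope}
\frac{\Phi_l(x)-\Phi_l(y)}{y-x}\quad
\text{is non-negative and non-increasing in each of $l$, $x$ and $y$.}
\end{equation}
Indeed, it is the mean over $[x,y]$ of $a_l$, which is non-negative and is
non-increasing in $l$ and in its argument.

\emph{Step 1: a common level.}
Let $g_1$ and $g_2$ be the levels of $f$ and $h$. Let $l\ge0$ be the first
index with $f(l)\ge h(l)$, which exists because $f(N)=h(N)$. Either $l=0$ or
$f(l-1)<h(l-1)$. In both cases $f(l-1)\le h(l-1)$ and $f(l-1)<2$. Hence
\[
g_1-\eta_1\le F_l(f(l),f(l-1))\le F_l(h(l),h(l-1))\le g_2+\eta_2 .
\]
By symmetry, the intervals $[g_1-\eta_1,g_1+\eta_1]$ and
$[g_2-\eta_2,g_2+\eta_2]$ intersect. Their union lies in some interval
$[g-\eta,g+\eta]$. So $f$ and $h$ are both $\eta$-solutions at level $g$.

Fix $i<N$. There is nothing to prove if $f(i)=h(i)$, so by symmetry assume
$f(i)<h(i)$. Fix $x$ with $f(i)<x<h(i)$, and note that $0<x<2$.

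\emph{Step 2: the states between the two crossings of $x$.}
Let $j$ be the first index with $h(j)>x$, and let $k$ be the first index with
$f(k)>x$. Then $0\le j\le i<k\le N$. Since $h(j-1)\le x<h(j)$, we have
$H_j(x)\ge F_j(h(j),h(j-1))\ge g-\eta$. In the same way, $H_k(x)\ge g-\eta$.
Lemma~\ref{lem:struc}(a) gives
\begin{equation}\label{eq:between}
H_l(x)\ge g-\eta,\qquad j\le l\le k .
\end{equation}

\emph{Step 3: the states up to $i$.}
For $-1\le l\le i$, put $y(l)=\min\{h(l),x\}$ and $u(l)=y(l)-f(l)$. Then
$F_l(y(l),y(l-1))\ge g-\eta$ for $0\le l\le i$. For $l\le j$, this holds
because $y(l-1)=h(l-1)<2$ and $y(l)\le h(l)$. For $l>j$, it is
\eqref{eq:between}. Subtracting from $F_l(f(l),f(l-1))\le g+\eta$ gives
\begin{equation}\label{eq:left}
\Phi_l(f(l))-\Phi_l(y(l))\le\mu(l)u(l-1)+2\eta .
\end{equation}
Choose $l\in\{0,\dots,i\}$ to maximize $u$. Then
$u(l)\ge u(i)=x-f(i)>0=u(-1)$, so $u(l-1)\le u(l)$. Let
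\[
\alpha=\frac{\Phi_i(f(i))-\Phi_i(x)}{x-f(i)} .
\]
Since $l\le i$, $f(l)\le f(i)$ and $y(l)\le x$, property \eqref{eq:slope}
bounds the left side of \eqref{eq:left} below by $\alpha u(l)$. Using
$\mu(l)\le\mu(i)$, we get $(\alpha-\mu(i))u(l)\le2\eta$. Because
$0<u(i)\le u(l)$, the same inequality holds with $u(i)$ in place of $u(l)$,
whatever the sign of $\alpha-\mu(i)$. That is,
\begin{equation}\label{eq:leftend}
H_i(f(i))-H_i(x)\le2\eta .
\end{equation}

\emph{Step 4: the states from $i$ on.}
For $i\le l\le N$, now put $y(l)=\max\{f(l),x\}$ and $u(l)=h(l)-y(l)$. Then
$u(i)=h(i)-x>0$ and $u(N)=0$. So we can choose $l\in\{i+1,\dots,N\}$ such that
$l-1$ maximizes $u$. In particular, $f(l-1)\le y(l-1)<h(l-1)\le2$.

We again have $F_l(y(l),y(l-1))\ge g-\eta$. For $l<k$, this is
\eqref{eq:between}. For $l\ge k$, it holds because $y(l)=f(l)$,
$y(l-1)\ge f(l-1)$ and $f(l-1)<2$. Subtracting from
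$F_l(h(l),h(l-1))\le g+\eta$ gives
\[
\mu(l)u(l-1)\le\Phi_l(y(l))-\Phi_l(h(l))+2\eta .
\]
Let
\[
\beta=\frac{\Phi_i(x)-\Phi_i(h(i))}{h(i)-x}\ge0 .
\]
Since $l>i$, $y(l)\ge x$ and $h(l)\ge h(i)$, property \eqref{eq:slope} gives
$\Phi_l(y(l))-\Phi_l(h(l))\le\beta u(l)^+\le\beta u(l-1)$. Hence
$(\mu(i+1)-\beta)u(l-1)\le2\eta$. Because $0<u(i)\le u(l-1)$,
\begin{equation}\label{eq:right}
(\mu(i+1)-\beta)(h(i)-x)\le2\eta .
\end{equation}
As $\mu(i)\le\mu(i+1)$, this implies
\begin{equation}\label{eq:rightend}
H_i(h(i))-H_i(x)\le2\eta .
\end{equation}

\emph{Step 5: conclusion.}
The convex function $H_i$ attains its maximum over $[f(i),h(i)]$ at an
endpoint. Since $x$ was an arbitrary interior point, \eqref{eq:leftend} and
\eqref{eq:rightend} bound its oscillation by $2\eta$. For $i=0$ we have
$H_0=\Phi_0$, and \eqref{eq:right} reads
\[
\mu(1)(h(0)-x)\le2\eta+H_0(x)-H_0(h(0))\le4\eta .
\]
Letting $x$ decrease to $f(0)$ completes the proof. \qed

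\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first show, by standard bracketing and martingale arguments, that the
accuracy of the estimates does not depend on $N$ or $m$.

\begin{lemma}\label{lem:conc}
For each $t\ge2$, the estimates \eqref{eq:est} are $\varepsilon_t$-accurate
with probability at least $1-3t^{-3}$.
\end{lemma}
\begin{proof}
For $x\ge0$, $\hat\Phi_i(x)$ is an average of $t$ independent variables in
$[0,1]$ with mean $\Phi_i(x)$. Both functions vanish for $x\ge1$ and are
non-increasing in $i$ and in $x$. Group the states $i<N$ by the value of
$\lfloor t\Phi_i(0)\rfloor$. This gives at most $t+1$ intervals. Consider one
such interval $[i_1,i_2]$ and one cell $[k/t,(k+1)/t]$ of $[0,1]$. On their
product, each of $\Phi$ and $\hat\Phi$ lies between its own values at the
corners $(i_1,k/t)$ and $(i_2,(k+1)/t)$. The two values of $\Phi$ differ by at
most $2/t$, because $\Phi_i$ is $1$-Lipschitz and
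\[
\Phi_{i_1}(x)-\Phi_{i_2}(x)\le\sum_z\lambda_z(r(i_1,z)-r(i_2,z))
=\Phi_{i_1}(0)-\Phi_{i_2}(0)\le1/t .
\]
There are at most $2(t+1)^2$ corners. By Hoeffding's inequality, the error at
every corner is at most $4\sqrt{(\log t)/t}$, except with probability
$4(t+1)^2t^{-32}\le t^{-3}$. The error everywhere is then at most
$4\sqrt{(\log t)/t}+2/t\le\varepsilon_t$.

In an informative slot, $Y-q$ has conditional mean zero, absolute value at
most $K$, and conditional variance at most $K$. Since $e^v\le1+v+v^2$ for
$|v|\le1$, the process $\exp(\xi(S_t-qB_t)-\xi^2KB_t)$ is a supermartingale for
$|\xi|\le1/K$. For $1\le j\le t$, let $b_j=4\sqrt{K(\log t)/j}$. If $b_j\le1$,
the choices $\xi=\pm b_j/(2K)$ give
\[
\Pr(B_t=j,\ |S_t-qj|\ge jb_j)\le2\exp\bigl(-jb_j^2/(4K)\bigr)=2t^{-4}.
\]
Summing over $j$ shows that, except with probability $2t^{-3}$, we have
$q\le\hat q\le q+\varepsilon_t$ whenever $\varepsilon_t\le2$. If
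$\varepsilon_t>2$, which includes the case $B_t=0$, then $\hat q=1$ and these
inequalities are trivial.
\end{proof}

\emph{Step 1: good and bad slots.}
Consider a slot $t\ge3$, and let $v$ be the last update time before it. We
call $\varepsilon_v$ the \emph{radius} of slot $t$. The slot is \emph{good} if
the estimates at time $v$ were $\varepsilon_v$-accurate. This event is
determined before slot $t$. All other slots, including the first two, are
\emph{bad}. Put $J_t=B_{t-1}+1$, with $B_0=0$. The doubling rule gives
$v\ge t/2$ and $\max\{B_v,1\}\ge J_t/2$. So the radius of slot $t$ is at most
\begin{equation}\label{eq:radius}
12\sqrt{K(\log t)/J_t}.
\end{equation}
By Lemma~\ref{lem:conc},
\begin{equation}\label{eq:bad}
\Pr(\text{some slot from $t/2$ on is bad})\le Ct^{-2}.
\end{equation}
Every loss is at most $D$, so the bad slots contribute at most $CD$ to the
regret over the infinite horizon.

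\emph{Step 2: a small radius excludes wrong decisions.}
Let $\zeta=\Delta/44$ for visible service and $\zeta=\Delta\mu(1)/(44D)$ for
hidden service. A price that treats some class wrongly in state $i$ has
$G_i\ge\Delta$, and every wrong decision loses at least $\Delta$. By
Proposition~\ref{prop:mid}, the prices of a good slot with radius below $\zeta$
therefore prescribe no wrong decision in any state.

\emph{Step 3: summing over good slots.}
Fix $n$, and put
\[
\psi(j)=12\sqrt{K(\log n)/j},\qquad \varphi(j)=\psi(j)\ind\{\psi(j)\ge\zeta\}.
\]
The function $\varphi$ is non-increasing, and
\begin{equation}\label{eq:sum}
\Sigma:=\sum_{j=1}^n\varphi(j)\le
\min\Bigl\{24\sqrt{Kn\log n},\ \frac{288K\log n}{\zeta}\Bigr\}.
\end{equation}
By Proposition~\ref{prop:mid}(a), \eqref{eq:radius} and Step~2, a good
informative slot $t\le n$ has conditional expected loss at most
$44\varphi(J_t)$. Distinct informative slots have distinct values of $J_t$.
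These slots thus contribute at most $44\Sigma$.

The remaining good slots have hidden service and $X_t=0$. By
Proposition~\ref{prop:mid}(b) and Step~2, they lose only through admissions,
and an admission in slot $t$ loses at most $32D\varphi(J_t)/\mu(1)$. We bound
the loss of the first admission to an empty queue by $D$. To each later one, in
slot $t$, assign the slot $t'<t$ in which the queue last became empty. This
assignment is injective, and $J_t\ge J_{t'}$. Slot $t'$ starts in state $1$ and
contains a departure, which has conditional probability $\mu(1)$. Therefore
these admissions contribute at most
\[
\frac{32D}{\mu(1)}\,\E\sum_{t'=1}^n\mu(1)\ind\{X_{t'}=1\}\varphi(J_{t'})
\le32D\Sigma .
\]
Altogether, $R(n)\le CD+44\Sigma$ for visible service and
$R(n)\le CD+76D\Sigma$ for hidden service. For visible service, \eqref{eq:sum}
gives
\begin{equation}\label{eq:vis}
R(n)\le C\min\{\sqrt{n\log n},\ \Delta^{-1}\log n\}+CD .
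\end{equation}
For hidden service, it gives the displayed bound of part (b), because
$\mu(1)=q/K$ and $D\le2/q$.

\emph{Step 4: exact optimality with visible service.}
Here $J_t=t$ and $K=1$. By \eqref{eq:radius}, the radius is below $\zeta$ for
all $t\ge t_0=\lceil C\Delta^{-2}\log(e/\Delta)\rceil$. From $t_0$ on, only bad
slots can prescribe a wrong decision. So \eqref{eq:bad} gives the tail bound
for $\tau$, and $R(n)\le R(t_0)+CD$ for all $n$. Applying \eqref{eq:vis} at
$t_0$ proves part (a).

\emph{Step 5: exact optimality with hidden service and $\sigma>0$.}
Call class $z$ \emph{profitable} if $r(0,z)>\delta(0)$. Since
$\sigma=\Phi_0(\delta(0))>0$, a profitable class exists. Its arrival
probability is at least $\Delta$. If it arrives in a good slot, the next slot
is informative: either the queue was already nonempty, or the customer is
admitted by Proposition~\ref{prop:mid}(b).

Let $t\ge8$. There are at least $t/4$ slots in $[t/2,t-2]$. By the Chernoff
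bound, they contain at least $\Delta t/8$ profitable arrivals, except with
probability $e^{-\Delta t/32}$. Combining this with \eqref{eq:bad}, slot $t$ is
good and $J_t\ge\Delta t/8$, except with probability
$Ct^{-2}+e^{-\Delta t/32}$.

Take $t_0=\lceil C''\Delta^{-4}\rceil$, where $C''\ge8$ is large in terms of $K$
and $q$. For $t\ge t_0$, we have $12\sqrt{8K(\log t)/(\Delta t)}<\zeta$ and
$e^{-\Delta t/32}\le\exp(-t^{3/4}/32)\le Ct^{-2}$. By Step~2, the prices of slot
$t$ then prescribe a wrong decision with probability at most $Ct^{-2}$. The
Borel--Cantelli lemma gives $\tau<\infty$ a.s. Moreover, for all $n$,
\[
R(n)\le R(t_0)+CD\le C'\Delta^{-1}\log(e/\Delta),
\]
by Step~3 and after enlarging $C'$. This proves part (b). \qed

\section{Proof of Theorem~\ref{thm:low1}}\label{app:low1}
We construct two nearby models in which the two kinds of wrong decision have
very different losses. The final testing step is in the manner of
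\cite{brownlow}.

Let $\kappa=\sqrt{(\log n)/(24n)}\le1/8$ and $\gamma=\kappa/9$. Write
$p=\lambda_1$. Model $P$ has $p=1/2$, and model $Q$ has $p=1/2-\kappa$. Let
$N\ge\max\{8n,4/\gamma\}$ be a large multiple of $8$. Put $c(i)=8\gamma i/N$
and $X_1=3N/8$. Then $D\le1+16\gamma\le2$, and $N/4\le X_t\le N/2$ for all
$t\le n$. With $W(x)=p(1-x)^++qx$, Equation~\eqref{eq:dp} gives
\begin{equation}\label{eq:W}
W(\delta(i))=\sigma+c(i)+q(\delta(i)-\delta(i-1)),\qquad1\le i<N .
\end{equation}

In model $P$, the policy with threshold $T=\lfloor\sqrt N\rfloor$ has a uniform
stationary law on $\{0,\dots,T\}$. Hence $\sigma\ge\frac12-\frac1{T+1}-c(T)$,
which is at least $\frac12-\gamma$ for large $N$. Here $W(x)=\max\{1,x\}/2$.
For $N/4\le i<N$, Equation~\eqref{eq:W} gives $W(\delta(i))\ge\frac12+\gamma$,
so $\delta(i)\ge1+2\gamma$. Every admission in the first $n$ slots therefore
loses at least $2\gamma$.

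In model $Q$, we have $\sigma\le\Phi_0(0)=p$. The prices are non-decreasing and
lie in $[0,2]$. So some $j\in\{N/2,\dots,N-1\}$ has
$\delta(j)-\delta(j-1)\le4/N\le\gamma$. Equation~\eqref{eq:W} gives
$W(\delta(j))\le p+9\gamma=W(1/2)$. Here $W$ is strictly increasing, so
$\delta(i)\le\delta(j)\le1/2$ for all $i\le N/2$. Every rejection in the first
$n$ slots therefore loses at least $1/2$.

Let $M_t$ indicate that the algorithm would admit an arrival in slot $t$. It is
a function of the earlier events and of the algorithm's random seed. Let $E$ be
the event $\sum_{t\le n}M_t\ge n/2$. The regrets in the two models satisfy
\[
R_P(n)\ge\frac{\gamma n}{2}P(E),\qquad R_Q(n)\ge\frac{n}{16}Q(E^c).
\]
If $P(E)\ge1/2$, then $R_P(n)\ge\kappa n/36\ge\frac1{180}\sqrt{n\log n}$.
Otherwise, the Cauchy--Schwarz inequality, applied to the laws of the seed and
the first $n$ events, gives
\[
\frac14\le P(E^c)^2\le Q(E^c)\,\E_Q\Bigl[\Bigl(\frac{dP}{dQ}\Bigr)^2\Bigr]
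=Q(E^c)(1-4\kappa^2)^{-n}\le Q(E^c)\,e^{6n\kappa^2}=Q(E^c)\,n^{1/4}.
\]
Then $R_Q(n)\ge n^{3/4}/64\ge\frac1{64}\sqrt{n\log n}$. \qed

\section{Proof of Theorem~\ref{thm:low2}}\label{app:low2}
We follow the change of measure argument of \cite{lai}. Let $P$ and $Q$ be the
laws of the observations and decisions in the first $n$ slots for $q=1/4$ and
$q=1/2$, respectively. Equation~\eqref{eq:dp} gives $\delta(0)=4/3$ under $P$
and $\delta(0)=7/9$ under $Q$. Put $b=\E_PB_n$. Under $P$, each admission loses
$1/3$, and there are at least as many admissions as departures. Hence
$R_P(n)\ge b/12$.

The two models differ observably only in slots that start in state $1$. Each
such slot contributes $\frac14\log2\le1$ to the relative entropy, so
$\mathrm{KL}(P\|Q)\le b$. Let $E=\{B_n\ge n/32\}$. The Bretagnolle--Huber
inequality \cite[Theorem~14.2]{lattimore} gives
\[
P(E)+Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}\ge\tfrac12e^{-b}.
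\]
By Markov's inequality, $P(E)\le32b/n$.

At most $B_n$ customers arrive to a full queue, and at most $B_n+1$ are
admitted. Except with probability $e^{-n/32}$, at least $n/8$ customers arrive.
If this happens and $E$ fails, at least $n/16-1$ customers are rejected in
state $0$. Under $Q$, each of these rejections loses $2/9$. Markov's inequality
and the hypothesis now give $Q(E^c)=O(n^{\nu-1})$.

Consequently, either $b>\log n$ or $e^{-b}=O(n^{\nu-1})$. In both cases
$b\ge(1-\nu)\log n-O(1)$. \qed

\end{document}
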